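# Candidate list size in least-squares model averaging: sharp rates and optimality of the oracle path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many least-squares models must be averaged to come within a factor $1+\varepsilon$ of the all-subset averaging oracle. Cui and Yang (2026) showed that $\lceil1/\varepsilon\rceil$ models suffice under orthogonality, whatever the dimension. We prove that this fails under arbitrarily weak correlation. For small fixed $\varepsilon$ and bounded signal-to-noise ratio, the worst-case list size has order $n^{1/3}$ when the inverse Gram matrix is diagonally dominant, $\log n$ when it is also banded, and $n^{1/2}$ for unrestricted designs. The bounds match at every level of the oracle risk, and the greedy oracle path of Cui and Yang attains all of them. For some asymptotically orthogonal designs, even a small fixed fraction of the gain over selection requires order $n^{1/3}$ models. Under exact orthogonality, the optimal list size is $\log_2(1/\varepsilon)+O(1)$, and the rate $1/\varepsilon$ arises only from a limit on model dimensions.

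## 1 Introduction

Model averaging (MA) forms a convex combination of fitted models, whereas model selection (MS) keeps one of them. Most optimality theory for least-squares MA compares estimated weights with the best weights on a given list (Hansen, 2007; Bellec, 2018; Peng, 2026). The gain of those weights over MS is well understood for nested lists (Peng and Yang, 2022; Xu and Zhang, 2025; G. Cui and Yang, 2026). A benchmark that requires no choice of list is the best average of all subset models. It has been studied mainly in orthogonal bases (Peng et al., 2025; Peng, 2025) or after a change of basis (Zhu et al., 2023).

The closest work is B. Cui and Yang (2026), henceforth CY. They build an oracle path that starts at the best single model, admits one model at a time and reoptimizes the weights. Under orthogonality, its risk after $t$ admissions is within a factor $1+1/(t+1)$ of the all-subset oracle (their Theorem 4.3). Under inverse-Gram diagonal dominance and several signal conditions, a short path retains some positive fraction of the gain over MS (their Theorem 4.4). These results give no lower bound on the list size, and they do not establish oracle accuracy under correlation.

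General sparse approximation theory gives a partial answer. Maurey's sampling argument (Pisier, 1981) and its greedy versions (Jones, 1992; Combettes and Pokutta, 2023) approximate a convex combination by $t$ terms with additive error $O(1/t)$. Bellec (2018) and Peng (2026) use this argument for affine estimators. If the oracle risk is $A\sigma^2/n$, it guarantees fixed relative accuracy with order $n/A$ models. The known lower bounds (Mirrokni et al., 2017) use freely chosen vertices, so they do not cover the subset fits of one design. We therefore ask:

*$Q_1$: How quickly does the oracle path approach the all-subset oracle under correlation, with no condition on the shape of the signal?*

*$Q_2$: Can any list be substantially shorter, even if it is chosen with knowledge of the signal?*

*$Q_3$: What is the best tradeoff between accuracy, list size and model dimension under orthogonality?*

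For $Q_1$, we show that order $\sqrt{n/A}$ admissions suffice for every design. Diagonal dominance lowers this to $\min\{A,\sqrt{n/A}\}$, and bandedness lowers it further to $\min\{A,\log(en/A)\}$.

For $Q_2$, we prove that each of these orders is necessary in the worst case. One algorithm is thus rate-optimal in all the classes without knowing which one applies.

For $Q_3$, we show that $t$ non-nested models achieve relative excess risk of order $2^{-t}$, and that this is sharp. We also determine the additional list size forced by a dimension limit.

Section 2 fixes notation. Sections 3, 4 and 5 answer the three questions, and Section 6 discusses what remains open. All proofs are in the Supplementary Material that follows.

## 2 Problem set-up

Let $Y=\mu+\epsilon$ with $\mu=\mathcal X\beta\ne0$. The design $\mathcal X$ is a fixed $n\times p$ matrix of full column rank, $E\epsilon=0$ and $E\epsilon\epsilon^T=\sigma^2I_n$. The candidates are all subsets $S\subseteq[p]=\{1,\dots,p\}$, with least-squares projections $P_S$. Unlike CY, we allow the empty model, which avoids a minimum-signal condition.

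For weights $w$ in the simplex, put $P(w)=\sum_Sw_SP_S$. We measure prediction risk in units of $\sigma^2/n$:
$$
R(w)=\frac{E\|P(w)Y-\mu\|^2}{\sigma^2}=\frac{\|(I-P(w))\mu\|^2}{\sigma^2}+\|P(w)\|_F^2 .
$$
Write $R(S)$ for the risk of one model and $w^*$ for a minimizer of $R$. Define
$$
A=R(w^*),\qquad A_t=\min_{|\operatorname{supp}w|\le t}R(w),\qquad N=\|\mu\|^2/\sigma^2 .
$$
Then $0<A\le\min(N,p)$, and $A_1$ is the MS oracle risk. The *necessary list size* is
$$
t_\varepsilon=\min\{t:A_t\le(1+\varepsilon)A\}.
$$
Let $b=\sqrt n\beta/\sigma$ and $Q=(\mathcal X^T\mathcal X/n)^{-1}$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. Fix $0<\delta<L$ and an integer $q\ge1$.

**Assumption 1 (Diagonal dominance).** For every $j$, $Q_{jj}-\sum_{i\ne j}|Q_{ji}|\ge\delta$ and $Q_{jj}\le L$.

**Assumption 2 (Bandedness).** $Q_{ij}=0$ whenever $|i-j|>q$.

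Assumption 1 is the correlated-design condition of CY. The autoregressive Gram matrix $(\rho^{|i-j|})$ with $|\rho|<1$ satisfies both assumptions for suitable constants. We call a design orthogonal if $Q$ is a multiple of $I$.

## 3 Diversification and the oracle path

The oracle path (CY, Algorithm 1) starts with weight $w_0$ concentrated on a best single model. Given $w_k$, it minimizes $R$ over weights supported on $\operatorname{supp}(w_k)\cup\{S\}$, and over $S$, to obtain $w_{k+1}$. Ties are broken arbitrarily, and the path stays constant once no gain is possible. Put
$$
g_\varepsilon=1+\min\{t:R(w_t)\le(1+\varepsilon)A\}.
$$
Since $w_t$ uses at most $t+1$ models, $t_\varepsilon\le g_\varepsilon$.

The speed of the path is controlled by
$$
V(w)=\Big(\sum_Sw_S\sqrt{R(S)}\Big)^2 .
$$
The ratio $V(w)/R(w)$ is the analogue of the squared diversification ratio of a portfolio (Choueifaty and Coignard, 2008).

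**Proposition 1.** *For every $w$ and $t\ge0$,*
$$
R(w_t)\le R(w)+\frac{16V(w)}{t+16}.
$$

The proof combines CY's one-step risk identity with the classical recursion for greedy approximation (DeVore and Temlyakov, 1996). The main task is to find nearly optimal weights for which $V$ is small.

**Theorem 3.1 (Convergence of the path).** *Let $t\ge0$, and let $C$ depend only on $\delta$ and $L$.*

*(i) For every design,*
$$
\frac{R(w_t)}A\le1+\frac{16}{t+16}\sqrt{\frac{N+p}A}.
$$

*(ii) Under Assumption 1,*
$$
\frac{R(w_t)}A\le1+\frac C{t+1}\min\Big\{1+A,\sqrt{\frac NA}\Big\}\le1+\frac{C(1+N^{1/3})}{t+1}.
$$

*(iii) Under Assumptions 1 and 2, for every integer $\ell\ge q$,*
$$
\frac{R(w_t)}A\le1+C\sqrt{\frac q\ell}+\frac{C\ell\log(eN/A)}{t+1}.
$$

Part (ii) reaches the full oracle risk under CY's design condition alone. Parts (i) and (ii) also hold, with the same proofs, when both the path and the oracle are restricted to models of at most a given dimension.

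## 4 Sharp list sizes under correlation

### 4.1 Four classes of designs

For $3\le a\le n$, consider all problems in a design class that have sample size $n$ and satisfy
$$
N\le n,\qquad a/128\le A\le a. \tag{1}
$$
The first condition bounds the signal-to-noise ratio. The second fixes the order of the oracle risk.

**Theorem 4.1 (Worst-case list size).** *There are $c,\varepsilon_0>0$, depending only on $\delta$ and $L$, such that for $0<\varepsilon\le\varepsilon_0$ and $3\le a\le n$,*
$$
c\,\psi(n,a)\le\sup t_\varepsilon\le\sup g_\varepsilon\le C_\varepsilon\,\psi(n,a).
$$
*The suprema are over problems in the class that satisfy (1). The constant $C_\varepsilon$ depends only on $\varepsilon,\delta,L,q$, and $\psi$ is as follows.*

| Design class | $\psi(n,a)$ | Order of $\max_a\psi(n,a)$ |
|---|---|---|
| Orthogonal | $1$ | $1$ |
| Assumptions 1 and 2 | $\min\{a,\log(en/a)\}$ | $\log n$ |
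| Assumption 1 | $\min\{a,\sqrt{n/a}\}$ | $n^{1/3}$ |
| Unrestricted | $\sqrt{n/a}$ | $n^{1/2}$ |

*In the unrestricted class, moreover, $\sup A_t/A\asymp1+t^{-1}\sqrt{n/a}$ uniformly in $t\ge1$.*

Under Assumption 1 the rate changes form at $a=n^{1/3}$, which corresponds to prediction risk of order $n^{-2/3}$. Below this level, the worst case needs about one model per unit of oracle risk. Above it, diagonal dominance gives no advantage in order over an unrestricted design.

### 4.2 Retaining part of the gain

A constant number of models might still be expected to retain a fixed share of the gain $A_1-A$ over MS. This fails even close to orthogonality.

**Theorem 4.2 (Short lists can miss almost all of the gain).** *Fix $\rho\in(0,1/2]$ and $\vartheta\in(0,1)$. There are $c,C>0$ such that, for all large $n$, some problem satisfies*
$$
N\le n,\quad p\le n^{1/3},\quad\|Q-I\|_\infty\le\rho,\quad\|Q-I\|\le Cn^{-1/6},\quad A_1-A\ge cA_1,
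$$
*and*
$$
A_1-A_t\le\vartheta(A_1-A)\qquad\text{for all }t\le cn^{1/3}.
$$

**Example 1 (Hadamard coupling).** Let $\mathsf H$ be the Sylvester–Hadamard matrix of order $m$, a power of two. Take $u=km$ strong predictors $B$ and $u$ weak predictors $W$, each set indexed by $[k]\times[m]$. For $0<\tau\le\rho/5$, let
$$
Q_{BB}=Q_{WW}=I,\qquad Q_{WB}=\frac\rho m\,I_k\otimes\mathsf H,\qquad
b_j=\begin{cases}\rho m/(2\tau),&j\in B,\\ \tau,&j\in W.\end{cases}
$$

A model that omits a strong predictor has a large bias. With a tiny weight, it cancels part of the bias caused by omitting the weak predictors. The direction of this correction depends on which weak predictors are omitted at the same time. Each column of $\mathsf H$ calls for a different pattern, so order $m$ models are needed. The constraint $N\le n$ allows $m\asymp n^{1/3}$.

This is consistent with CY's Theorem 4.4. Its constants depend on a bound for the number of strong predictors relative to the total standardized energy of the weak ones. Here that ratio is $\tau^{-2}$, and it grows as $\vartheta$ decreases.

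## 5 Orthogonal designs

**Theorem 5.1 (Accuracy, list size and dimension).** *Consider orthogonal designs of arbitrary size.*

*(i) For all integers $r,s\ge1$, some average of at most $r+s$ models, each with at most $\lceil2^sA\rceil$ predictors, has risk at most*
$$
\Big(1+\frac1{r2^s-1}\Big)A .
$$

*(ii) The worst-case relative excess satisfies $\sup(A_t/A-1)\asymp2^{-t}$. Consequently, $\sup t_\varepsilon=\log_2(1/\varepsilon)+O(1)$ for $0<\varepsilon\le1/2$.*

*(iii) If each model may contain at most $\lceil\lambda A\rceil$ predictors, the worst-case number of models needed for risk $(1+\varepsilon)A$ has order*
$$
\log\frac1\varepsilon+\frac1{\lambda\varepsilon},
$$
*uniformly in $\lambda\ge2$ and $0<\varepsilon\le1/2$.*

For example, eight models always come within one percent of the oracle, whereas CY's bound uses one hundred. Their rate $1/\varepsilon$ is optimal when $\lambda$ is bounded.

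The exponential rate relies on non-nested supports. A nested list of $t$ models produces at most $t+1$ different inclusion weights for the predictors, while a non-nested list can produce $2^t$.

## 6 Conclusion and discussion

The number of models needed to match all-subset averaging depends on fine properties of the design. It is bounded under orthogonality, but can grow polynomially along designs whose condition number tends to one. At fixed accuracy, the oracle path has the optimal worst-case order in each of the four classes.

These results concern approximation with oracle weights, and do not include the cost of estimating the list or the weights. Three questions remain. First, under bounded eigenvalues alone, our results place the worst-case list size between orders $n^{1/3}$ and $n^{1/2}$. Second, we have not determined the sharp dependence on $\varepsilon$ under correlation. Third, we do not know whether the oracle path itself converges exponentially, uniformly over orthogonal designs.

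## Supplementary Material

### S1 Notation and basic identities

Put $X=\mathcal X/\sqrt n$, $\nu=\mu/\sigma=Xb$ and $Z=XQ$, so that $Z^TZ=Q$. Multiplying $\mathcal X$ by a nonzero scalar, with $\mu$ fixed, changes no risk. Every positive definite $Q$ of order $p\le n$ arises from some design.

We regard $w$ as the law of a random model $S$, with expectation $\mathbb E$, and always write $T=[p]\setminus S$. Let $D_T$ be the coordinate projection onto $T$, and put $b_T=D_Tb$. Define
$$
\pi_j=\mathbb P(j\in S),\qquad \phi_j=(1-\pi_j)|b_j|,\qquad\Pi=\operatorname{diag}(\pi).
$$
Absolute values and $\le$ are entrywise for vectors and matrices, and $\preceq$ is the semidefinite order.

Let $M_T$ be $(Q_{TT})^{-1}$ padded with zeros. The columns of $Z$ indexed by $T$ span the orthogonal complement of $\operatorname{col}(X_S)$ in $\operatorname{col}(X)$. Hence
$$
P_{[p]}-P_S=ZM_TZ^T,\qquad (I-P(w))\nu=Zy,\quad\text{where } y=\mathbb E\,M_Tb, \tag{2}
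$$
and
$$
R(w)=y^TQy+\|P(w)\|_F^2,\qquad R(S)=b^TM_Tb+|S|. \tag{3}
$$

When $Q=I$, put $\alpha_j=b_j^2/(1+b_j^2)$. Then
$$
R(w)=\|\phi\|^2+\|\pi\|^2=\sum_j\alpha_j+\sum_j\frac{(\pi_j-\alpha_j)^2}{1-\alpha_j},\qquad A=\sum_j\alpha_j. \tag{4}
$$

If a design is a direct sum of mutually orthogonal blocks, $R(w)$ is the sum of the block risks under the marginal laws of $S$. Thus $A$ is additive over blocks. A list of $t$ models induces at most $t$ models in each block.

### S2 Proofs for Section 3

In this section, $C$ depends only on $\delta$ and $L$.

**Proof of Proposition 1.** View $f(w)=(P(w)Y-\mu)/\sigma$ as an element of the Hilbert space of square-integrable random vectors, so that $R(w)=\|f(w)\|^2$. Write $f_S$ for its value at a single model. At step $k$, put
$$
f=f(w_k),\qquad s_S=\langle f,f-f_S\rangle,\qquad c_S=\|f-f_S\|^2 .
$$
Since $R(w_k)\le A_1\le R(S)$, we have $c_S\le4R(S)$ and $c_S-2s_S=R(S)-R(w_k)\ge0$.

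If $s_S>0$, mixing in model $S$ with weight $s_S/c_S\in(0,1/2]$ lowers the risk by $s_S^2/c_S$. Therefore $\gamma_k=R(w_k)-R(w_{k+1})$ satisfies $s_S\le2\sqrt{\gamma_kR(S)}$ for every $S$. With $e_k=R(w_k)-R(w)$,
$$
\frac{e_k}2\le\langle f,f-f(w)\rangle=\sum_Sw_Ss_S\le2\sqrt{\gamma_kV(w)} .
$$
We may assume $e_t>0$. For $k<t$ we then have $e_{k+1}\le e_k-e_k^2/\{16V(w)\}$, and so $1/e_{k+1}\ge1/e_k+1/\{16V(w)\}$. Finally, $e_0\le A_1\le V(w)$. ∎

**Proof of Theorem 3.1(i).** Put $H=P(w^*)$, which has rank at most $p$. By Jensen's inequality and Cauchy–Schwarz,
$$
V(w^*)\le\mathbb E R(S)=\nu^T(I-H)\nu+\operatorname{tr}H\le\sqrt N\,\|(I-H)\nu\|+\sqrt p\,\|H\|_F\le\sqrt{(N+p)A}. \tag{5}
$$
Apply Proposition 1. ∎

Now suppose that Assumption 1 holds. By Gershgorin's theorem, the spectrum of $Q$ lies in $[\delta,2L]$. Put $F=I-Q/L$. The symmetric matrix $|F|$ has row sums at most $\varrho=1-\delta/L<1$, and
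$$
M_T=L^{-1}\sum_{k\ge0}(D_TF)^kD_T,\qquad|M_T|\le KD_T,\qquad K=L^{-1}(I-|F|)^{-1}. \tag{6}
$$
The matrix $K$ is symmetric, with row sums at most $1/\delta$.

**Lemma 1.** *Under Assumption 1, every $w$ satisfies*
$$
P(w)\succeq\delta X\Pi X^T,\qquad\|\pi\|^2\le(2L/\delta)^2\|P(w)\|_F^2,\qquad\|\phi\|^2\le L^4\delta^{-3}\,y^TQy .
$$

*Proof.* Since $X^TX\preceq\delta^{-1}I$, we have $P_S\succeq\delta X_SX_S^T$. Averaging gives the first claim. The second follows because the Frobenius norm is monotone on positive semidefinite matrices and $X^TX\succeq(2L)^{-1}I$.

For the third, we use a test vector of the kind introduced by Pang and Chandrasekaran (1985) for linear complementarity problems. Change column signs so that $b\ge0$. Write $F=F_+-F_-$ for the entrywise positive and negative parts, and set
$$
z=(I-|F|)^{-1}\phi,\qquad v=\phi+F_-z .
$$
If $0\le x\le z$, then $v+Fx=\phi+F_-(z-x)+F_+x$ lies between $\phi$ and $\phi+|F|z=z$. So the iterates of $x\mapsto D_T(v+Fx)$, started at zero, lie between $D_T\phi$ and $z$ from the first step onward. By (6) they converge to $LM_Tv$. Hence $LM_Tv\ge D_T\phi$ for every $T$, and
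$$
Lv^Ty=\mathbb E\,b^T(LM_Tv)\ge\mathbb E\,b^TD_T\phi=\|\phi\|^2 .
$$
Since $\|v\|\le\|z\|\le(L/\delta)\|\phi\|$, we obtain $\|\phi\|\le(L^2/\delta)\|y\|$. Now use $y^TQy\ge\delta\|y\|^2$. ∎

**Proof of Theorem 3.1(ii).** All quantities refer to $w^*$. Put $H=P(w^*)$ and $J=|Q|K$, so that $\|J\|\le2L/\delta$.

*Step 1: an optimality condition.* Fix $S\in\operatorname{supp}w^*$ and $i\in S$. Let $\xi\in\operatorname{col}(X_S)$ have inner product one with column $i$ and zero with the other columns in $S$. Then $P_S-P_{S\setminus\{i\}}=\xi\xi^T/\|\xi\|^2$.

Moving weight from $S$ to $S\setminus\{i\}$ cannot lower the risk. Differentiating in this direction and using Lemma 1 gives
$$
(\xi^TZy)(\xi^T\nu)\ge\xi^TH\xi\ge\delta\pi_i .
$$
For any $x\in\mathbb R^p$, the number $\xi^TXx$ is the coefficient of column $i$ in $P_SXx=X(x-QM_Tx)$. Thus $|\xi^TXx|\le|x_i|+(JD_T|x|)_i$. Apply this with $x=Qy$ and with $x=b$. Putting $h=(I+J)|Qy|$, we get $\|h\|^2\le CA$ and
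$$
\delta\pi_i\le h_i\{|b_i|+(J|b_T|)_i\}\qquad\text{for all }i\in S\in\operatorname{supp}w^*. \tag{7}
$$

*Step 2: the bound $\sqrt{N/A}$.* Replace $|b_T|$ by $|b|$ in (7) and sum over the $i$ with $\pi_i>0$. Since $\|b\|^2\le2LN$,
$$
\operatorname{tr}H=\sum_i\pi_i\le C\|h\|\|b\|\le C\sqrt{AN}. \tag{8}
$$
The first two relations in (5) now give $V(w^*)\le C\sqrt{AN}$.

*Step 3: the bound $1+A$.* Let $B=\{j:\pi_j>1/2\}$ and $U_S=\sum_{j\in B\cap T}|b_j|$. Lemma 1 gives
$$
|B|\le CA,\qquad\|b_{B^c}\|^2\le4\|\phi\|^2\le CA,\qquad\mathbb EU_S\le|B|^{1/2}\|\phi\|\le CA .
$$
Therefore
$$
\mathbb E(b^TM_Tb)^{1/2}\le C\,\mathbb E\|b_T\|\le C(\sqrt A+A).
$$

To bound the model dimensions, put $g=(I+J)|b_{B^c}|+J\mathbf 1_B$, so that $\|g\|^2\le CA$. Since $|b_T|\le|b_{B^c}|+U_S\mathbf 1_B$, inequality (7) gives $\delta\pi_i\le(1+U_S)h_ig_i$ for $i\in S\setminus B$. Hence
$$
\mathbb E\frac{|S|}{1+U_S}\le|B|+\sum_{i\notin B:\,\pi_i>0}\pi_i\,\frac{h_ig_i}{\delta\pi_i}\le CA .
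$$
By Cauchy–Schwarz, $(\mathbb E\sqrt{|S|})^2\le CA\,\mathbb E(1+U_S)\le CA(1+A)$. With (3), this proves $V(w^*)\le CA(1+A)$. Proposition 1 completes the proof. ∎

**Proof of Theorem 3.1(iii).** We change the dependence between blocks of predictors so that their rare, large errors occur in the same models. Consider the $\ell$ shifts of the partition of the integers into intervals of length $\ell$, restricted to $[p]$. Averaging over shifts is a standard device (Hochbaum and Maass, 1985).

*Step 1: recoupling.* Fix a shift. For each block $I$, put
$$
G_I=\big(\|b_{T\cap I}\|^2+|S\cap I|\big)^{1/2}.
$$
Order the patterns $S\cap I$ by decreasing $G_I$. Assign them consecutive subintervals of $(0,1)$, with lengths equal to their probabilities under $w^*$. Let one uniform variable $x$ select the pattern in every block, and call the resulting law $w'$. It has the same block marginals as $w^*$, and hence the same $\pi$ and $\phi$.

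Put $G^2=\sum_IG_I^2$, so that $R(S)\le CG^2$. Each $G_I(x)$ is nonincreasing, which implies $xG_I(x)\le\int_0^1G_I$. Also $\int_0^1G_I\le\sum_{j\in I}(\phi_j+\pi_j)$. By Lemma 1 and (8),
$$
\int_0^1xG^2\,dx\le\sum_I\Big(\int_0^1G_I\,dx\Big)^2\le C\ell A,\qquad\int_0^1G^2\,dx=\sum_j(\phi_j|b_j|+\pi_j)\le C\sqrt{AN}.
$$
Split the integral at $x_0=\sqrt{A/N}\le1$. Cauchy–Schwarz gives
$$
\int_0^1G\,dx\le\Big(x_0\int_0^1G^2\,dx\Big)^{1/2}+\Big(\log\frac1{x_0}\int_0^1xG^2\,dx\Big)^{1/2}.
$$
Thus, for every shift,
$$
V(w')\le C\ell A\log(eN/A). \tag{9}
$$

*Step 2: the change in risk.* By (6),
$$
(M_T)_{ij}=L^{-1}\sum_\gamma F_\gamma\,\mathbf 1\{\gamma\subseteq T\}.
$$
The sum is over walks $\gamma=(\gamma_0,\dots,\gamma_k)$ from $i$ to $j$ of any length $k\ge0$, and $F_\gamma=\prod_{s=1}^kF_{\gamma_{s-1}\gamma_s}$.

Let $d_\gamma$ be the difference between the probabilities of $\{\gamma\subseteq T\}$ under $w'$ and $w^*$. It vanishes unless $\gamma$ is split between blocks, and always
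$$
|d_\gamma|\le1-\pi_{\gamma_k},\qquad|d_\gamma|\le\sum_{s=0}^k\pi_{\gamma_s}.
$$
Put $\Delta=\mathbb E_{w'}M_T-\mathbb E_{w^*}M_T$. The numbers $|F_\gamma|$ sum to at most $L/\delta$ over walks with a given start. Hence, by Cauchy–Schwarz,
$$
\|\Delta b\|^2+\|\Delta\|_F^2\le C\sum_{\gamma\text{ split}}|F_\gamma|\Big\{\phi_{\gamma_k}^2+(k+1)\sum_{s=0}^k\pi_{\gamma_s}^2\Big\}.
$$
By Assumption 2, a walk of length $k$ with $F_\gamma\ne0$ is split by at most $kq$ shifts. Walks of length $k$ with one prescribed entry $\gamma_s$ have total $|F_\gamma|$ at most $\varrho^k$. The average of the last bound over shifts is therefore at most
$$
\frac{Cq}\ell\sum_{k\ge0}k(k+1)^2\varrho^k\,(\|\phi\|^2+\|\pi\|^2)\le\frac{CqA}\ell .
$$
By (2), some shift satisfies
$$
\|f(w')-f(w^*)\|^2=\|Z\Delta b\|^2+\|Z\Delta Z^T\|_F^2\le CqA/\ell .
$$
For this shift, $R(w')\le A(1+C\sqrt{q/\ell})$. Combine this with (9) and Proposition 1. ∎

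### S3 Proofs for Section 4

#### S3.1 Hadamard coupling

The first lemma shows that a short list cannot exploit correlation that is small in spectral norm.

**Lemma 2.** *If $\|Q-I\|\le\eta\le1/2$, then*
$$
A_t\ge(1-5\eta\sqrt t)\sum_j\frac{b_j^2}{1+b_j^2}.
$$

*Proof.* We have $(1-\eta)X\Pi X^T\preceq P(w)\preceq(1+\eta)X\Pi X^T$, so
$$
\frac{1-\eta}{1+\eta}\|\pi\|\le\|P(w)\|_F\le\frac{1+\eta}{1-\eta}\|\pi\|. \tag{10}
$$
We may assume $5\eta\sqrt t<1$. Let $w$ use at most $t$ models. Since $\|M_T-D_T\|\le2\eta$,
$$
\|y-\mathbb Eb_T\|\le2\eta\sum_Sw_S\|b_T\|\le2\eta\sqrt t\Big(\sum_Sw_S^2\|b_T\|^2\Big)^{1/2}\le2\eta\sqrt t\,\|\phi\|.
$$
The last step uses $\sum_{S\not\ni j}w_S^2\le(1-\pi_j)^2$. As $\|\mathbb Eb_T\|=\|\phi\|$, we get
$$
R(w)\ge(1-\eta)(1-2\eta\sqrt t)^2\|\phi\|^2+(1-4\eta)\|\pi\|^2\ge(1-5\eta\sqrt t)(\|\phi\|^2+\|\pi\|^2).
$$
Minimize over each $\pi_j$. ∎

**Lemma 3.** *In Example 1, take $\rho\le1/2$ and $\tau=\rho\sqrt\vartheta/5$ with $\vartheta\in(0,1)$. There are $m_0$ and $c_1>0$, depending only on $\rho$ and $\vartheta$, such that for $m\ge m_0$ and $t\le c_1m$,*
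$$
A_1\le(1+\tau^2)u,\qquad A_1-A\ge\rho^2\tau^2u/8,\qquad A_1-A_t\le\vartheta(A_1-A).
$$

*Proof.* Put $\Gamma=Q-I$. Then $\|\Gamma\|_\infty=\rho$ and $\|\Gamma\|=\eta=\rho/\sqrt m$. All $O(\cdot)$ constants below are absolute.

By (3), $R(B)=(1+\tau^2)u$, and $R(S)\ge(1-\eta)\sum_j\min(b_j^2,1)$ for every $S$. Together with Lemma 2, this gives
$$
1+\tau^2-O(m^{-1/2})\le\frac{A_1}u\le1+\tau^2,\qquad\frac{A_t}u\ge1+\tau^2-\tau^4-O(\sqrt{t/m}). \tag{11}
$$

To bound $A$, give weight $1-\tau^2$ to the model $B$. For each $l\in[m]$, give weight $\tau^2/m$ to the model that omits exactly
$$
T_l=\{(g,l)\in B:g\in[k]\}\cup\{(g,i)\in W:\mathsf H_{il}=1\}.
$$
Then $\pi_i\le\tau^2$ on $W$. By (10), $\|P(w)\|_F^2\le u\{1+\tau^4+O(m^{-1/2})\}$.

For the bias, the Neumann series gives
$$
\|M_Tb-b_T+D_T\Gamma b_{T\cap B}\|\le\eta\tau\sqrt u+2\eta^2\|b_T\|.
$$
Moreover, $\mathbb E\|b_T\|\le\tau\sqrt u+\rho\tau\sqrt{mu}/2$. Thus $\|y-\bar y\|=O(\sqrt{u/m})$, where $\bar y=\mathbb E(b_T-D_T\Gamma b_{T\cap B})$.

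On $B$, every coordinate of $\bar y$ equals $\rho\tau/2$. At $(g,i)\in W$, it equals
$$
(1-\pi_{(g,i)})\tau-\frac{\rho^2\tau}2\cdot\frac{\#\{l:\mathsf H_{il}=1\}}m .
$$
The last fraction is $1/2$ or $1$, so this coordinate lies in $[0,\tau(1-\rho^2/4)]$. Therefore
$$
\|\bar y\|^2\le u\tau^2\{\rho^2/4+(1-\rho^2/4)^2\}\le u\tau^2(1-\rho^2/5),
$$
and
$$
A/u\le1+\tau^2-\rho^2\tau^2/5+\tau^4+O(m^{-1/2}).
$$
Since $\tau^4\le\rho^2\tau^2/25$, we obtain $A_1-A\ge\rho^2\tau^2u/8$ for large $m$. By (11),
$$
\frac{A_1-A_t}{A_1-A}\le\frac{8\vartheta}{25}+O\Big(\frac{\sqrt{t/m}}{\rho^2\tau^2}\Big),
$$
which is at most $\vartheta$ when $t\le c_1m$. ∎

#### S3.2 Correlated pairs at many scales

**Lemma 4.** *Fix $\rho\in(0,1/2]$ and put $\tau=\rho/2$. There is $\Theta\ge2$, depending only on $\rho$, with the following property. Let $Q$ consist of $u=km$ diagonal blocks $\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}$. For each $l\in[m]$, give $k$ blocks the standardized coefficients $(\Theta^l,\tau)$. Then $A<2u$, and $A_t-A\ge\tau^4u$ for $t\le m/2$.*

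*Proof.* Consider one block with coefficients $(\theta,\tau)$, where $\theta\ge1$. Let $z$ be the total weight on models that omit its first predictor.

Give weight $z=\rho\tau/\theta$ to $\{2\}$ and the rest to $\{1\}$. The variance is at most one, and $y=\tau(\rho,1-z)^T$. Hence the block oracle risk is at most
$$
1+\tau^2\{\rho^2+(1-z)^2-2\rho^2(1-z)\}\le1+\tau^2(1-\rho^2)=1+\tau^2-4\tau^4 .
$$

Next we show that a nearly optimal law must have $z$ of order $1/\theta$. If $z=0$, only $\{1\}$ and $\{1,2\}$ are used. With weight $x$ on the latter, the risk is
$$
1+x^2+(1-x)^2\tau^2\ge1+\tau^2-\tau^4 .
$$
For a general law, transferring the mass $z$ to $\{1\}$ changes $\sqrt R$ by $O(z\theta)$, because every model has risk $O(\theta^2)$. Also $(z\theta)^2\le8R$, by Lemma 1 with $\delta=1/2$ and $L=1$. So there is $\kappa\in(0,1)$, depending only on $\rho$, such that
$$
R\le1+\tau^2-2\tau^4\quad\Longrightarrow\quad z\in[\kappa/\theta,4/\theta]. \tag{12}
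$$

Take $\Theta=9/\kappa$. Any interval $[s/2,s]$ then meets at most one of the $m$ windows $[\kappa\Theta^{-l},4\Theta^{-l}]$.

Sort the weights of a list as $\omega_1\le\dots\le\omega_t$, with partial sums $s_i$ and $s_0=0$. Let $z>0$ be a sum of some of these weights, and choose $i$ with $s_{i-1}<z\le s_i$. The sum must contain a weight of index at least $i$, so $z\ge\omega_i$. Hence $z\in[s_i/2,s_i]$.

The subset sums therefore meet at most $t$ windows. If $t\le m/2$, then (12) shows that at least $u/2$ blocks exceed their oracle risk by at least $2\tau^4$. ∎

#### S3.3 Groups with a shared direction

CY's Example 1 averages groups of predictors that share a signal direction, within a restricted candidate family. The next construction keeps this effect when all subsets are allowed.

**Lemma 5.** *If $3km^2\le n$, some problem has $N\le n$, $k/3\le A\le3k$, and $A_t\ge km/(3t)$ for all $t\ge1$.*

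*Proof.* It suffices to construct the case $k=1$ in dimension at most $3m^2$ and then take $k$ orthogonal copies. Choose orthonormal vectors $e$ and $e_{g,i}$, for $1\le g\le m$ and $0\le i\le m$. For $0<\zeta<1$, let group $g$ consist of the columns
$$
e_{g,1},\ \dots,\ e_{g,m},\qquad\sum_{i=1}^me_{g,i}+\zeta(e+\zeta e_{g,0}).
$$
All columns are linearly independent. The signal $\nu=\sum_g(e+\zeta e_{g,0})$ lies in their span, and $N\le2m^2$.

Let $\zeta\to0$, so that $\nu\to me$. If $S$ contains no complete group, its columns converge to independent vectors orthogonal to $e$. If $S$ contains a complete group $g_0$, its span has a basis consisting of:

- its columns from incomplete groups;
- the vectors $e_{g,i}$ with $i\ge1$, for complete groups $g$;
- the vector $e+\zeta e_{g_0,0}$;
- the vectors $e_{g,0}-e_{g_0,0}$, for complete groups $g\ne g_0$.

These also converge to independent vectors. In both cases, $P_S$ converges to a projection $P_S^0$ of rank $|S|$. We have $P_S^0e=0$ in the first case and $P_S^0e=e$ in the second. The risk converges uniformly over the simplex.

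In the limit, equal weights on the $m$ groups give zero bias and variance $1+m\cdot m/m^2=2$. For any weights, let $z$ be the mass on models that contain a complete group. The limiting squared bias is $m^2(1-z)^2$ and the variance is at least $z^2$, so the risk is at least $1/2$.

If only $t$ models are used, then $\operatorname{tr}(P_S^0P_{S'}^0)\ge0$ shows that the variance is at least $\sum_Sw_S^2|S|\ge mz^2/t$. The limiting risk is then at least $m/(2t)$. For small enough $\zeta$, we therefore have $1/3\le A\le3$ and $A_t\ge m/(3t)$ for $t\le m$. For $t>m$, the latter bound follows from $A\ge1/3$. ∎

#### S3.4 Proofs of the theorems

**Proof of Theorem 4.1.** In the three correlated classes, the upper bounds follow from Theorem 3.1 and (1), taking $\ell$ of order $q/\varepsilon^2$ in part (iii). Under orthogonality, (4) gives
$$
V(w^*)\le\sum_j\{(1-\alpha_j)b_j^2+\alpha_j\}=2A,
$$
so Proposition 1 applies.

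For the lower bounds, put $\rho=\min\{1/2,1-\delta/L\}$. A matrix $Q$ with unit diagonal and $\|Q-I\|_\infty\le\rho$ satisfies Assumption 1 after the design is multiplied by $L^{-1/2}$.

Each class contains a problem satisfying (1), namely $\lfloor a\rfloor$ orthogonal predictors with $b_j=1$, rescaled if necessary. Since $t_\varepsilon\ge1$, it remains only to consider $\psi(n,a)$ above a large constant.

*Assumptions 1 and 2.* Use Lemma 4 with
$$
m=\Big\lfloor\min\Big\{\frac a2,\frac{\log(n/2a)}{2\log\Theta}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\frac a{2m}\Big\rfloor .
$$
Then $a/4\le u\le a/2$, $p=2u\le n$ and $N\le2\|b\|^2\le4u\Theta^{2m}\le n$. We also have $A<2u\le a$.

Each of the $u$ coordinates with $b_j\ge1$ has $\phi_j^2+\pi_j^2\ge1/2$. Lemma 1, with $\delta=1/2$ and $L=1$, thus gives $A\ge u/32\ge a/128$. Hence (1) holds, and $t_\varepsilon>m/2$ for $\varepsilon\le\tau^4/2$.

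*Assumption 1.* Use Lemma 3 with $\vartheta=1/2$. Let $m$ be the largest power of two not exceeding $\min\{a/2,\tau\sqrt{n/a}\}$, and let $k=\lfloor a/(2m)\rfloor$. Then $N\le2\|b\|^2\le um^2/\tau^2\le n$. As above, $p\le a$ and $a/128\le A<2u\le a$. For $t\le c_1m$,
$$
A_t-A\ge\frac{A_1-A}2>\frac{\rho^2\tau^2}{32}A .
$$
Thus $t_\varepsilon>c_1m$ for $\varepsilon\le\rho^2\tau^2/32$.

*Unrestricted designs.* Use Lemma 5 with $k=\lfloor a/3\rfloor$ and $m=\lfloor\sqrt{n/a}\rfloor$. Then (1) holds, and
$$
\frac{A_t}A\ge\frac m{9t}\ge\frac{\sqrt{n/a}}{18t}.
$$
This proves the lower bound on $t_\varepsilon$. With $A_t\ge A$ and Theorem 3.1(i), it also proves the final assertion. ∎

**Proof of Theorem 4.2.** Use Lemma 3 with the given $\rho$ and $\vartheta$. Choose $m$ and $k$ as in the second case above, with $a=n^{1/3}$. Then $m\asymp n^{1/3}$, $p\le n^{1/3}$, $N\le n$ and $\|Q-I\|=\rho/\sqrt m$. Lemma 3 gives the remaining claims. ∎

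### S4 Proof of Theorem 5.1

Rescale so that $Q=I$, and use (4).

*Part (i).* We combine the standard binary decomposition of a point of the cube with a balanced assignment of the remainders. Put $h=1/(r2^s)\le1/2$. Set $\pi_j=1$ if $\alpha_j>1-h$, and $\pi_j=h\lfloor\alpha_j/h\rfloor$ otherwise. Then $|\pi_j-\alpha_j|\le\min\{h,\alpha_j,1-\alpha_j\}$, which implies
$$
\frac{(\pi_j-\alpha_j)^2}{1-\alpha_j}\le\frac h{1-h}\,\alpha_j=\frac{\alpha_j}{r2^s-1}.
$$

It remains to realize these inclusion weights. Use $s$ heavy models with weights $rh,2rh,\dots,2^{s-1}rh$, and $r$ light models with weight $h$ each. These weights sum to one. Write $\pi_j/h=ru_j+v_j$ with integers $0\le u_j<2^s$ and $0\le v_j\le r$.

Place predictor $j$ in the heavy models indicated by the binary digits of $u_j$. Also place it in the next $v_j$ light models in cyclic order, continuing from where predictor $j-1$ stopped.

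If $u_j\ge1$, then $\alpha_j\ge2^{-s}$. So each heavy model has at most $2^sA$ predictors. Also $v_j\le\alpha_j/h$, so each light model has at most $\lceil\sum_jv_j/r\rceil\le\lceil2^sA\rceil$ predictors.

*Part (ii).* The upper bound follows from part (i) with $r=1$, together with $A_1=\sum_j\min(b_j^2,1)\le2A$.

For the lower bound, put $C_0=\prod_{i\ge0}(1+2^{-1-i/6})<\infty$ and $h=2^{-t}/(2C_0)$. Take any weights $0\le\omega_1\le\dots\le\omega_t$ that sum to one. Let $s_i$ be their partial sums and $\Sigma$ the set of their subset sums. Every inclusion weight belongs to $\Sigma$, and $\Sigma$ has no point in $(s_{i-1},\omega_i)$.

Put $z_i=\max(h,s_i)$ and $l_i=h^{1/6}z_i^{5/6}\le z_i$. We claim that $\omega_{i+1}\ge z_i+l_i$ for some $0\le i<t$. Otherwise $z_i/h\le x_i$ for all $i\le t$, where
$$
x_0=1,\qquad x_{i+1}=2x_i+x_i^{5/6}.
$$
Since $x_i\ge2^i$, we have $x_{i+1}\le2x_i(1+2^{-1-i/6})$. Thus $1/h=z_t/h\le C_02^t$, which contradicts the choice of $h$.

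For the index given by the claim, the interval $(z_i,z_i+l_i)\subseteq[h,1]$ misses $\Sigma$. Hence
$$
\int_h^1\operatorname{dist}(x,\Sigma)^2x^{-5/2}\,dx\ge\frac{l_i^3}{12}(2z_i)^{-5/2}\ge\frac{\sqrt h}{68},\qquad\int_h^1x\cdot x^{-5/2}\,dx\le\frac2{\sqrt h}.
$$

Choose $\alpha_j$ to be the $(j-1)/p$ quantile of the density proportional to $x^{-5/2}$ on $[h,1]$. The functions $\operatorname{dist}(\cdot,\Sigma)^2$ are uniformly Lipschitz on $[0,1]$. Their averages over the $\alpha_j$ therefore converge to their expectations under this density, uniformly in $\Sigma$. For large $p$, (4) gives
$$
\frac{A_t}A-1\ge\inf_\Sigma\frac{\sum_j\operatorname{dist}(\alpha_j,\Sigma)^2}{\sum_j\alpha_j}\ge\frac h{200}.
$$

*Part (iii).* For the upper bound, apply part (i) with
$$
s=\min\{\lfloor\log_2\lambda\rfloor,\lceil\log_2(1+1/\varepsilon)\rceil\},\qquad r=\lceil2^{-s}(1+1/\varepsilon)\rceil .
$$
Part (ii) gives the logarithmic lower bound. For the other term, take $p\ge4t$ predictors with $\alpha_j=\alpha=1/(4\lambda t)$. Each admissible model has at most $\lceil p/(4t)\rceil\le p/(2t)$ predictors, so $t$ models leave at least $p/2$ predictors unused. By (4), the relative excess risk exceeds $\alpha/2=1/(8\lambda t)$. Hence more than $1/(8\lambda\varepsilon)$ models are needed in the worst case. ∎
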